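# A duality theorem based on symplectic balls between three convex sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let three pairwise intersecting closed convex sets with non-empty interior enclose a bounded region Ω of the plane. Kawasaki's duality theorem measures Ω by the triangles it contains. We measure it by the symplectic balls in the phase space Ω × K, where K is a bounded open convex set symmetric about the origin. The supremum of their capacities equals the length, in the norm defined by K, of the shortest closed path through the three sets, and Ω × K embeds into every cylinder of larger capacity. Hence all normalized symplectic capacities agree on these generally non-convex domains. When Kawasaki's problem has a non-degenerate minimum, a suitable regular hexagon K gives back his optimal value.

## 1. Introduction

Let $C_1,C_2,C_3\subset\mathbb R^2$ be closed convex sets with non-empty interior, any two of which meet, and suppose that they enclose a bounded open region Ω (Definition 2.1). The three-phase partition problem leads to the following convex program.

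$$(P)\qquad\text{Minimize }\sum_{i=1}^3|X_i-X_0|\quad\text{subject to }X_0\in\mathbb R^2,\ X_i\in C_i\ (i=1,2,3).$$

A solution is non-degenerate if $X_0$ differs from $X_1,X_2,X_3$. Suppose that (P) has a non-degenerate minimum and that Ω is the whole complement of the three sets. Kawasaki [11], [12] proved that min(P) is then the value of

$$(D^*)\qquad\text{Maximize the smallest height of a triangle }\Delta\subset\operatorname{cl}\Omega,$$

and that a regular triangle attains it.

Regular triangles also occur in symplectic geometry. Ostrover, Ramos and Sepe [14] showed that the product of a regular triangle and a suitably placed regular hexagon $H$ is a symplectic ball. If $H$ has width one, the capacity of the ball is the height of the triangle. So Kawasaki's optimal triangle is the projection of a ball in $\Omega\times H$. A symplectic ball, unlike a triangle, can bend into the three horns of Ω, whose area may be arbitrarily large compared with that of the triangle. Does duality survive when all such balls are admitted?

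We answer this for every bounded open convex set $K=-K\ne\emptyset$ in place of $H$. Put $\|v\|:=\sup_{p\in K}\langle p,v\rangle$ and consider

$$(P_K)\qquad\text{Minimize }\|X_2-X_1\|+\|X_3-X_2\|+\|X_1-X_3\|\quad\text{subject to }X_i\in C_i,$$

$$(D_K)\qquad\text{Maximize }a\quad\text{subject to }B(a)\hookrightarrow\Omega\times K.$$

Here $B(a)$ is the ball of capacity $a$, and the arrow denotes a symplectic embedding. Our aim is to prove that $\min(P_K)=\sup(D_K)$, and to embed $\Omega\times K$ into every cylinder of larger capacity. When $K$ is the unit disc, this determines all normalized capacities of the phase space of the billiard in Ω.

Earlier exact results mostly need convexity or symmetry. For a convex table, Artstein-Avidan and Ostrover [2] identified the Hofer–Zehnder capacity with the length of the shortest billiard orbit. By Abbondandolo, Edtmair and Kang [1], this is also the cylindrical capacity. The largest ball can be strictly smaller, as the example of Haim-Kislev and Ostrover [7] shows. Ramos [15], Ramos and Sepe [16], and Ostrover, Ramos and Sepe [14] identified certain products having rotational or reflection symmetry with toric domains, and normalized capacities agree on monotone toric domains in $\mathbb R^4$ [6]. For non-convex tables, Irie estimated a Floer-theoretic capacity in terms of the inradius [8] and expressed such capacities through loop space homology [9], [10]. To our knowledge, the ball and cylinder problems have not been solved for the tables considered here, on which no symmetry or smoothness is imposed.

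Section 2 describes Ω. In Section 3, we obtain a separating triangle from a minimum solution of $(P_K)$. Section 4 constructs the embeddings, and Section 5 proves duality.

Our notation is as follows. Indices are taken modulo 3, and $\{i,j,k\}=\{1,2,3\}$ when the three letters occur together. The Euclidean norm is $|\cdot|$, and $N(X;C)$ is the normal cone of $C$ at $X$. The space $\mathbb R^2\times\mathbb R^2$ of pairs $(q,p)$ carries the form $dp\wedge dq$. In $\mathbb C^2$, with its standard form, we put

$$B(a):=\{\pi|z_1|^2+\pi|z_2|^2<a\},\qquad Z(a):=\{\pi|z_1|^2<a\}.$$

The Gromov width and the cylindrical capacity of an open set $U$ are

$$c_B(U):=\sup\{a\mid B(a)\hookrightarrow U\},\qquad c_Z(U):=\inf\{a\mid U\hookrightarrow Z(a)\}.$$

Gromov's non-squeezing theorem [5] gives $c_B\le c_Z$. Every normalized symplectic capacity lies between them.

## 2. The hollow of three convex sets

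In this section, we locate Ω inside a union of four triangles.

**Definition 2.1.** Let $C_1,C_2,C_3\subset\mathbb R^2$ be closed convex sets with non-empty interior, any two of which meet. Their *hollow* Ω is the union of the bounded components of $\mathbb R^2\setminus\bigcup C_i$. We assume throughout that $\Omega\neq\emptyset$, and we fix points $Q_k\in C_i\cap C_j$.

This includes the case of [12] in which the complement of the three sets is non-empty and bounded. Indeed, take $z$ in the complement and vectors $b_i$ with $\langle b_i,y-z\rangle>0$ on $C_i$. The half $\langle b_k,y-z\rangle\le0$ of a large circle about $z$ is covered by $C_i$ and $C_j$, and lies in neither. Since it is connected, $C_i$ meets $C_j$.

Hollows were studied by Lehel and Tóth [13], where the inclusion $\Omega\subset\operatorname{conv}\{Q_1,Q_2,Q_3\}$ also appears.

**Lemma 2.1.** *For $z\in\mathbb R^2$, the following are equivalent.*

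1. *$z\in\Omega$.*
2. *There are vectors $b_i$ with $b_1+b_2+b_3=0$ and $\langle b_i,y-z\rangle>0$ for all $y\in C_i$.*
3. *$z\in\operatorname{conv}\{Q_1,Q_2,Q_3\}\setminus\bigcup C_i$.*

*Proof.* Assume (1), and choose $b_i$ with $\langle b_i,y-z\rangle>0$ on $C_i$. Every ray from $z$ meets some $C_i$, so the $b_i$ positively span the plane. After multiplication by positive numbers, they sum to zero.

Assume (2). Clearly $z\notin\bigcup C_i$. The number $\langle b_i,Q_k-z\rangle$ is positive for $i\ne k$, and hence negative for $i=k$. These signs show that any two of the $b_i$ are linearly independent. If (3) fails, some $w$ satisfies $\langle w,Q_k-z\rangle>0$ for every $k$. Write $w=\sum\alpha_ib_i$. Subtracting the largest coefficient from all three, we may assume that all $\alpha_i\le0$ and some $\alpha_k=0$. Then $\langle w,Q_k-z\rangle\le0$, a contradiction.

Finally, (3) implies (1) because each side $[Q_j,Q_k]$ lies in $C_i$. □

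For a feasible solution $(X_1,X_2,X_3)$ of $(P_K)$, we write

$$v_i:=X_{i+1}-X_i,\qquad T:=\operatorname{conv}\{X_1,X_2,X_3\},\qquad S_k:=\operatorname{conv}\{X_i,X_j,Q_k\}.$$

**Lemma 2.2.** *For every feasible solution, $\Omega\subset T\cup S_1\cup S_2\cup S_3$.*

*Proof.* Regard the six points as the image of the vertices of an octahedron, with $X_i$ opposite to $Q_i$. The oriented boundary of the face $Q_1Q_2Q_3$ is a signed sum of the boundaries of the other seven faces. By additivity of winding numbers, these seven triangles cover $\operatorname{conv}\{Q_1,Q_2,Q_3\}$. They are $T$, the $S_k$, and the triangles $\operatorname{conv}\{X_i,Q_j,Q_k\}\subset C_i$. Now apply Lemma 2.1. □

## 3. Characterization of shortest closed paths

The vectors in Lemma 2.1 (2) positively span the plane. So the sublevel sets of $(P_K)$ are bounded, and the three sets have no common point. Hence the minimum

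$$\ell:=\min(P_K)$$

is attained and positive. The optimality condition is the law of reflection.

**Theorem 3.1.** *A feasible solution of $(P_K)$ is a minimum solution if and only if there are $p_1,p_2,p_3\in\operatorname{cl}K$ such that*

$$\langle p_i,v_i\rangle=\|v_i\|,\qquad p_i-p_{i-1}\in N(X_i;C_i)\qquad(i=1,2,3).\tag{3.1}$$

*Proof.* The objective function is finite and convex, and the subdifferential of $\|\cdot\|$ at $v$ is $\{p\in\operatorname{cl}K\mid\langle p,v\rangle=\|v\|\}$. By the sum and chain rules, (3.1) says that the negative of a subgradient is normal to $C_1\times C_2\times C_3$. □

For a minimum solution and vectors satisfying (3.1), put

$$\lambda_i(q):=\langle p_i-p_{i-1},q-X_i\rangle,\qquad\Delta:=\{q\mid\lambda_i(q)>0\ (i=1,2,3)\}.$$

Then

$$\lambda_1+\lambda_2+\lambda_3\equiv\ell,\qquad\lambda_i\le0\text{ on }C_i,\qquad\lambda_k(Q_k)\ge\ell.\tag{3.2}$$

This is Kawasaki's construction, with the law of reflection in place of Young's law.

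**Proposition 3.1.** *The set Δ is an open triangle contained in Ω. It separates the three sets in the sense of [12], that is, each $C_i$ lies in the closed half plane beyond the corresponding side.*

*Proof.* Suppose that the gradients of the $\lambda_i$ do not span the plane. Then all $\lambda_i$ are affine functions of one linear coordinate. In this coordinate, some $Q_k$ lies between $Q_i$ and $Q_j$. Since $Q_i,Q_j\in C_k$, we get $\lambda_k(Q_k)\le0$, contrary to (3.2). So the $\lambda_i/\ell$ are barycentric coordinates of a triangle. Every $z\in\Delta$ satisfies Lemma 2.1 (2) with $b_i=p_{i-1}-p_i$. □

**Definition 3.1.** A feasible solution is *unfolded* if its points are distinct and, for all $i,j,k$,

- (a) the line $X_iX_j$ strictly separates $X_k$ from $Q_k$;
- (b) some line through $X_i$ strictly separates $\{X_j,Q_k\}$ from $\{X_k,Q_j\}$.

These conditions persist under small perturbations of the $X_i$. They imply that $T$ is a proper triangle, $S_k\cap T=[X_i,X_j]$, and $S_j\cap S_k=\{X_i\}$.

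**Lemma 3.1.** *Let $\operatorname{cl}K$ be strictly convex, and let a minimum solution and $p_1,p_2,p_3$ satisfy (3.1).*

1. *If the $X_i$ are distinct, the solution is unfolded.*
2. *If $X_1=X_2$, the line $X_1X_3$ strictly separates $Q_1$ from $Q_2$.*
3. *In all cases, $0\in\operatorname{conv}\{p_1,p_2,p_3\}$.*

*Proof.* The $p_i$ are distinct by Proposition 3.1. If $v_i\ne0$, then $p_i$ is the only maximizer of $\langle\cdot,v_i\rangle$ on $\operatorname{cl}K$. Since

$$\lambda_{i+1}(X_i)=\|v_i\|-\langle p_{i+1},v_i\rangle,\qquad\lambda_i(X_{i+1})=\|v_i\|-\langle p_{i-1},v_i\rangle,$$

we have $\lambda_j(X_i)>0$ whenever $X_i\ne X_j$.

(1) Here $0<\lambda_j(X_i)<\ell$ for all $i\ne j$. The affine function

$$1-\frac{\lambda_i}{\lambda_i(X_j)}-\frac{\lambda_j}{\lambda_j(X_i)}$$

vanishes at $X_i$ and $X_j$, and is at least 1 at $Q_k$. It is negative at $X_k$, because $\lambda_i(X_k)+\lambda_j(X_k)=\ell$. This proves (a). The function

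$$\nu_i:=\frac{\lambda_j}{\lambda_j(X_i)}-\frac{\lambda_k}{\lambda_k(X_i)}$$

vanishes at $X_i$, is negative at $X_j,Q_k$, and is positive at $X_k,Q_j$. This proves (b).

(2) Since $\ell>0$, we have $X_3\ne X_1$, so $\nu_3$ is defined. It vanishes at $X_3$ and at $X_1=X_2$, and has opposite signs at $Q_1$ and $Q_2$.

(3) If some $v_i$ vanishes, the other two are opposite and non-zero, so two of the $p_i$ are opposite. We may therefore assume that all $v_i\ne0$ and that no two of the $p_i$ are opposite. Then $p_i\in\partial K$, and $|\langle p_j,v_i\rangle|<\|v_i\|$ for $j\ne i$.

If the claim fails, then after renaming, $p_3=\alpha p_1+\beta p_2$ with $\alpha,\beta>0$. The triangle inequality for the gauge of $K$ gives $|\alpha-\beta|\le1$. Moreover,

$$\langle p_3,v_1\rangle>(\alpha-\beta)\|v_1\|,\qquad\langle p_3,v_2\rangle>(\beta-\alpha)\|v_2\|.$$

Hence $\|v_3\|=-\langle p_3,v_1+v_2\rangle<(\alpha-\beta)(\|v_2\|-\|v_1\|)\le\|v_3\|$, a contradiction. □

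## 4. Balls and cylinders

In this section, we embed a ball over the separating triangle and then embed the whole phase space into a cylinder. The idea of treating a triangular factor by an integrable system of three particles is due to [14], where the Toda lattice is used. We use the Sutherland system, whose action variables are explicit.

For $a,g>0$, let

$$A:=\{x\in\mathbb R^3\mid x_1<x_2<x_3<x_1+a\},\qquad M:=A\times\mathbb R^3,$$

with the form $\sum dy_j\wedge dx_j$. Let $M_0\subset M$ be defined by $\sum x_j=\sum y_j=0$. Let $L(x,y)$ be the Hermitian matrix with entries

$$L_{jj}=y_j,\qquad L_{jk}=\frac{\sqrt{-1}\,g}{2\sin(\pi(x_j-x_k)/a)}\quad(j\ne k),$$

and let $\mu_1\ge\mu_2\ge\mu_3$ be its eigenvalues. We quote the following result of Ruijsenaars [18]. A proof by symplectic reduction is given by Fehér and Ayadi [4, Sections 3 and 4]. They take $a=2\pi$, and the general case follows by rescaling $x$.

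**Theorem 4.1.** ([18], [4]) *There is a symplectomorphism $(z_1,z_2):M_0\to\mathbb C^2$ such that*

$$\pi|z_k|^2=a(\mu_k-\mu_{k+1}-g)\qquad(k=1,2).\tag{4.1}$$

In particular, the eigenvalues are simple. Separating the centre of mass identifies $M$ with $T^*\mathbb R\times M_0$. Each $\mu_k$ then becomes an affine function of $\sum y_j$, $|z_1|^2$ and $|z_2|^2$. So the Hamiltonian flow of $\mu_2$ on $M$ is complete and preserves all three eigenvalues.

The next proposition concerns the product of a triangle and the polygon $\operatorname{conv}\{\pm p_i\}$. Such convex products were studied in [3], [17], [14], and we claim no novelty for the statement. We include a proof in the generality that we need.

**Proposition 4.1.** *Let Δ be the triangle of Proposition 3.1. If $0\in\operatorname{conv}\{p_1,p_2,p_3\}$, then $c_B(\Delta\times K)\ge\ell$.*

*Proof.* Let $c$ be the centroid of the $p_i$, and let $0<\varepsilon<1/2$. Replace $p_i$ by $(1-\varepsilon)p_i-\varepsilon c\in\operatorname{cl}K$ and $\lambda_i$ by $(1-\varepsilon)\lambda_i$, and put $a:=(1-\varepsilon)\ell$. The triangle Δ is unchanged, and $\lambda_i$ still has gradient $p_i-p_{i-1}$. The origin is now interior to the triangle $p_1p_2p_3$, so $\sum m_ip_i=0$ with all $m_i>0$.

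Put $f_1(q):=\langle p_1,q\rangle$, $f_2:=f_1+\lambda_2$ and $f_3:=f_2+\lambda_3$. Then $f_i$ has gradient $p_i$, and $f=(f_1,f_2,f_3)$ is an affine bijection from $\mathbb R^2$ onto a plane $\sum m_ix_i=b$. Furthermore, $\Delta=f^{-1}(A)$.

Consider two sections of the hypersurface $\{\mu_2=0\}\subset M$:

$$W_0:=\Big\{\mu_2=0,\ \sum x_i=0\Big\},\qquad W_1:=\Big\{\mu_2=0,\ \sum m_ix_i=b\Big\}.$$

The map $(x,y)\mapsto(x,y-\mu_2(x,y)(1,1,1))$ is a diffeomorphism $M_0\to W_0$. It preserves $\sum y_idx_i$ and the differences of the eigenvalues.

Along the flow of $\mu_2$ we have $\dot x_i=\partial\mu_2/\partial y_i=|\xi_i|^2$, where $\xi$ is a unit eigenvector for $\mu_2$. Thus $\sum x_i$ increases at rate 1, and $\sum m_ix_i$ at rate at least $\min m_i$. Every orbit in the hypersurface therefore crosses each section exactly once, transversally. Following the orbits gives a symplectomorphism $W_0\to W_1$ that preserves the eigenvalues. By (4.1), for $g<1/2$,

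$$W_1\cap\{\mu_1-\mu_3<1\}\ \cong\ B(a(1-2g)).\tag{4.2}$$

Map $W_1$ to $\Delta\times\mathbb R^2$ by $q:=f^{-1}(x)$ and $p:=\sum y_ip_i$. This map pulls $\langle p,dq\rangle$ back to $\sum y_idx_i$, so it is symplectic. It is also injective. Indeed, two points with the same image have the same $x$, and their $y$ differ by a multiple of $(m_1,m_2,m_3)$. Adding a positive definite matrix strictly increases $\mu_2$, so this multiple is zero.

On $W_1$ we have $L=\mu_1uu^*+\mu_3ww^*$ with unit vectors $u,w$ and $\mu_1>0>\mu_3$. Comparing diagonal entries gives $\sum|y_i|\le\mu_1-\mu_3$. Since $K=-K$, the set (4.2) is mapped into $\Delta\times K$. Let $g$ and $\varepsilon$ tend to zero. □

For the cylinder we exchange the roles of position and momentum. We enlarge $K$ to a triangle and straighten the three horns of Ω without moving any momentum out of that triangle.

**Proposition 4.2.** *Let $(X_1,X_2,X_3)$ be unfolded, with $X_i\in\operatorname{int}C_i$. Then*

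$$c_Z(\Omega\times K)\le\ell':=\|v_1\|+\|v_2\|+\|v_3\|.$$

*Proof.* Let $y_1,y_2,y_3$ be the barycentric coordinates of $q$ with respect to $X_1,X_2,X_3$. Put

$$\Theta:=\{p\mid\langle p,v_i\rangle<\|v_i\|\ (i=1,2,3)\}\supset K,$$

$$Y_k:=\{q\mid y_k<0,\ |y_i-y_j|<1\},\qquad Y:=T\cup Y_1\cup Y_2\cup Y_3.$$

On the half strip $Y_k$ we have $y_i+y_j>1$, and hence $y_i,y_j>0$. So the four parts of $Y$ are disjoint. At every point of $Y$, the largest barycentric coordinate exceeds the second largest by at most 1.

*Step 1. We embed $\Omega\times\Theta$ into $Y\times\Theta$.* First consider $S_3$. Introduce coordinates $(s,t)$ by

$$q=\tfrac12(X_1+X_2)+sv_1+tw,\qquad w:=\tfrac12(X_1+X_2)-X_3.$$

Then $Y_3=\{t>0,\ |s|<1/2\}$. Let $p^*$ be the vertex of Θ at which $\langle p^*,v_2\rangle=\|v_2\|$ and $\langle p^*,v_3\rangle=\|v_3\|$. Put

$$\sigma:=\langle p-p^*,v_1\rangle,\qquad\tau:=\langle p-p^*,w\rangle.$$

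The symplectic form is $d\sigma\wedge ds+d\tau\wedge dt$. Since $v_2=-w-v_1/2$ and $v_3=w-v_1/2$,

$$\Theta=\{2|\tau|<\sigma<\ell'\}.\tag{4.3}$$

By condition (a), $Q_3$ has coordinates $(\kappa t_0,t_0)$ with $t_0>0$. On $S_3$ we have $t\ge0$ and $|s-\kappa t|\le1/2$, with equality in the latter only at $X_1$ and $X_2$. These two points lie outside the compact set $\operatorname{cl}\Omega$. So there is $\eta>0$ such that

$$|s-\kappa t|\le\tfrac12-\eta\quad\text{on }\Omega\cap S_3.$$

Choose a smooth function $\gamma$ on $[0,\infty)$ that vanishes near 0 and satisfies $|\gamma(t)-\kappa t|<\eta$. Then choose a smooth $h$ with $h(t)=t$ near 0 and $h'\ge1+2|\gamma'|$. Define

$$\Phi_3(s,t,\sigma,\tau):=\Big(s-\gamma(t),\ h(t),\ \sigma,\ \frac{\tau+\gamma'(t)\sigma}{h'(t)}\Big).\tag{4.4}$$

This map is injective, preserves $\sigma\,ds+\tau\,dt$, and is the identity for small $t$. It keeps the momentum in Θ, because (4.3) gives

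$$2|\tau+\gamma'\sigma|<(1+2|\gamma'|)\sigma\le h'\sigma.$$

Hence it maps $((\Omega\cap S_3)\setminus T)\times\Theta$ into $Y_3\times\Theta$. Define $\Phi_1$ and $\Phi_2$ by cyclic permutation.

By Lemma 2.2 and Definition 3.1, Ω is the disjoint union of $\Omega\cap T$ and the three open sets $(\Omega\cap S_k)\setminus T$. Use the identity over the first set and $\Phi_k$ over the others. The resulting map is the identity over a neighbourhood of $\Omega\cap T$, so it is smooth and symplectic. It is injective because the four images are disjoint.

*Step 2. We embed $Y\times\Theta$ into a cylinder.* Let $\varepsilon>0$, $n_i:=\|v_i\|+\varepsilon$ and $a:=\ell'+3\varepsilon$. Put

$$x_1:=-\langle p,X_1\rangle,\qquad x_2:=n_1-\langle p,X_2\rangle,\qquad x_3:=n_1+n_2-\langle p,X_3\rangle.$$

The numbers $x_2-x_1$, $x_3-x_2$ and $x_1+a-x_3$ are the three numbers $n_i-\langle p,v_i\rangle$. They exceed $\varepsilon$ for $p\in\Theta$.

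Since $q=\sum y_iX_i$, we have $\sum dy_i\wedge dx_i=dp\wedge dq$. Subtracting from $x$ and $y$ their respective means does not change this form, because $\sum y_i=1$. Nor does it change the differences of the eigenvalues of $L$. We thus obtain a symplectic embedding $\mathbb R^2\times\Theta\to M_0$.

For $p\in\Theta$, the off-diagonal part of $L$ has operator norm at most $g/\sin(\pi\varepsilon/a)$. By Weyl's inequality, the ordered eigenvalues differ from the ordered diagonal entries by at most this amount. So (4.1) gives

$$\pi|z_1|^2<a\Big(1+\frac{2g}{\sin(\pi\varepsilon/a)}\Big)\quad\text{on }Y\times\Theta.$$

Compose with Step 1, and let first $g$ and then $\varepsilon$ tend to zero. □

## 5. Duality theorem

**Theorem 5.1.** *Let $C_1,C_2,C_3\subset\mathbb R^2$ be pairwise intersecting closed convex sets with non-empty interior and non-empty hollow Ω. Let $K=-K$ be a non-empty bounded open convex set. Then*

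$$\min(P_K)=\sup(D_K)=c_B(\Omega\times K)=c_Z(\Omega\times K).\tag{5.1}$$

*In particular, every normalized symplectic capacity of $\Omega\times K$ equals $\min(P_K)$. The value of $(D_K)$ is unchanged if the ball is required to lie in $\Delta\times K$ for some triangle $\Delta\subset\Omega$ separating the three sets.*

*Proof.* First let $\operatorname{cl}K$ be strictly convex, and take a minimum solution. By Proposition 3.1, Lemma 3.1 (3), Proposition 4.1 and the non-squeezing theorem,

$$\ell\le c_B(\Delta\times K)\le c_B(\Omega\times K)\le c_Z(\Omega\times K).$$

It remains to show that $c_Z(\Omega\times K)\le\ell$.

Suppose that the $X_i$ are distinct. Then the solution is unfolded. An arbitrarily small perturbation moves each $X_i$ into $\operatorname{int}C_i$ and keeps it unfolded. Proposition 4.2 gives the claim.

Otherwise, after a cyclic relabelling, $X_1=X_2$. Put $v:=X_3-X_1$, so that $\ell=2\|v\|$. The sets $T$ and $S_3$ are contained in lines and Ω is open, so Lemma 2.2 gives $\Omega\subset S_1\cup S_2$. By Lemma 3.1 (2), these triangles lie on opposite sides of their common side $[X_1,X_3]$.

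Choose $w$ independent of $v$, and write

$$q=\tfrac12(X_1+X_3)+sv+tw,\qquad\sigma=\langle p,v\rangle,\qquad\tau=\langle p,w\rangle.$$

Then $\Omega\subset\{|s-\gamma_0(t)|\le1/2\}$ for a continuous function $\gamma_0$ that is linear on each half line. Take a smooth $\gamma$ with $|\gamma-\gamma_0|<\varepsilon$. The map (4.4) with $h(t)=t$ sends $\Omega\times K$ into

$$\{|s|<\tfrac12+\varepsilon,\ |\sigma|<\|v\|\}.$$

An open rectangle is symplectomorphic to the disc of the same area, so this set is symplectomorphic to $Z((1+2\varepsilon)\ell)$. The claim follows.

For general $K$ and $r>1$, choose a symmetric open set $K'$ with strictly convex closure such that $K'\subset K\subset rK'$. Then $\ell/r\le\min(P_{K'})\le\ell$. Applying the case already proved to $K'$ and $rK'$, we obtain a separating triangle $\Delta\subset\Omega$ with

$$\ell/r\le c_B(\Delta\times K)\le c_B(\Omega\times K)\le c_Z(\Omega\times K)\le r\ell.$$

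Let $r$ tend to 1. □

We now return to the question of the Introduction.

**Theorem 5.2.** *Let the sets $C_i$ be as in Theorem 5.1, and let $(X_0,\dots,X_3)$ be a non-degenerate minimum solution of (P). Put $e_i:=(X_i-X_0)/|X_i-X_0|$ and*

$$H:=\{p\mid|\langle p,e_i\rangle|<\tfrac12\ (i=1,2,3)\}.$$

*Then $H$ is a regular hexagon of width one, and*

$$\min(P)=c_B(\Omega\times H)=c_Z(\Omega\times H).$$

*Proof.* The optimality conditions for (P) are $e_1+e_2+e_3=0$ and $-e_i\in N(X_i;C_i)$ ([12, Theorem 3.1]). The first shows that $H$ is regular.

Take $K=H$, $t_i:=|X_i-X_0|$ and $p_i:=(e_{i+1}-e_i)/3$. The products of $p_i$ with $e_i,e_{i+1},e_{i+2}$ are $-\tfrac12,\tfrac12,0$. So $p_i\in\operatorname{cl}H$. Since $v_i=t_{i+1}e_{i+1}-t_ie_i$ and $\|e_i\|\le1/2$,

$$\|v_i\|\le\tfrac12(t_i+t_{i+1})=\langle p_i,v_i\rangle\le\|v_i\|.$$

Also $p_i-p_{i-1}=-e_i$. Hence (3.1) holds, and $\min(P_H)=t_1+t_2+t_3=\min(P)$. Apply Theorem 5.1. □

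Here $\lambda_i(q)=\langle e_i,X_i-q\rangle$, so Δ is the interior of Kawasaki's regular triangle. Thus no symplectic ball in $\Omega\times H$ is larger than the one lying over his triangle.

## 6. Concluding remarks

Let $K$ be the unit disc. Take three discs of radius $r$ centred at the vertices of a regular triangle of side 2, where $1\le r<2/\sqrt3$. Their points nearest to the centre satisfy (3.1). So every normalized capacity of the phase space of this dispersing billiard equals $6-3\sqrt3\,r$. In this symmetric example no straightening is needed, and the toric description in [14] could replace Theorem 4.1. It is Lemma 3.1 and the maps (4.4) that allow us to dispense with symmetry.

The upper bound cannot be obtained from the volume or from the convex hull of Ω. Let $e_1,e_2,e_3$ be unit vectors with sum zero, and let $C_i:=\operatorname{conv}\{e_i,-Re_j,-Re_k\}$ with $R>2$. The points $X_i=e_i$ satisfy (3.1) for the unit disc, so the capacity is $3\sqrt3$ for every $R$. The area of Ω and the inradius of its convex hull both tend to infinity with $R$.

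The formula does not extend to four sets. For the four half planes surrounding the unit square, a closed path meeting all of them has Euclidean length at least $2\sqrt2$. The product of the open square and the unit disc, however, lies in $\{0<q_1<1,\ |p_1|<1\}\cong Z(2)$. We do not know whether (5.1) has an analogue for the hollow of $d+1$ convex sets in $\mathbb R^d$ with $d\ge3$.
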